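# The exact rate condition for super-efficient estimation of the average treatment effect

Claude

*Autonomous unpublished manuscript*

**Abstract.** Outcome-adaptive estimators of the average treatment effect replace the propensity score by the probability of treatment given the conditional mean outcome. Their variance can fall below the efficiency bound. Existing proofs ask that the outcome regression converge faster than $n^{-1/4}$, and they add conditions on the joint distribution of the fitted and true regressions. We determine the data distributions at which a rate is enough by itself.

First, one estimator has the super-efficient expansion for every regression with error $o_p(n^{-1/4})$ if and only if the propensity score is Lipschitz across distinct values of the true regression. The whole gain then comes from isolated ties in that regression. Otherwise, any outcome-adaptive estimator that has the expansion when given the true regression is not even root-$n$ consistent for some fit with this accuracy.

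Second, when the propensity score varies within levels of the true regression, we find the critical rate at each distribution. Divide the population into $n^{1/2}$ equally large groups by true risk. The regression error must be negligible relative to the root mean square width of these groups, in every range of risk. The critical exponent takes every value from $1/4$ to $1/2$, and an explicit estimator attains it under a logistic model for the adaptive propensity score. The negative results are proved for binary outcomes, and they cover estimators tailored to the true distribution.

**Key words:** causal inference, average treatment effect, asymptotic linearity, prognostic score, quantile spacings, super efficiency

## 1 Introduction

Observational studies estimate the average treatment effect (ATE) by adjusting for measured confounders. Efficient estimators do so through an outcome regression (OR) and the inverse of a propensity score (PS). Covariates that predict the treatment but not the outcome make the inverse weights more variable while removing no bias.

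One remedy is to adjust only for a summary that predicts the outcome (Hansen, 2008). Benkeser, Cai and van der Laan (2020) take the fitted OR as that summary and regress the treatment on it. They obtain collaborative targeted and one-step estimators whose asymptotic variance is typically below the efficiency bound. Their motivating assumption is that the OR converges faster than $n^{-1/4}$. Their theorem has further conditions, notably a bounded derivative for the probability of treatment given both the fitted and the true OR.

This construction has been extended to general functionals and to calibrated plug-in estimators, under conditions on how a learned model approximates an oracle model (van der Laan et al., 2023). Related conditions on the fitted nuisance functions underlie recent work on doubly robust inference (Bonvini et al., 2024; van der Laan et al., 2024). Without such conditions, Waagepetersen et al. (2026) control the bias of a learned summary by requiring a regression error of $o_p(n^{-1/2})$. They remark that this requirement seems hard to relax.

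The extra conditions are difficult to check, because learning theory usually describes the size of a regression error and little else. It is therefore natural to ask at which data distributions the size of the error is enough, and how small it must be.

In this work, we answer both questions with conditions that involve only the data distribution and are necessary as well as sufficient. Theorem 1 identifies the distributions at which $o_p(n^{-1/4})$ is enough, and gives one estimator that works at all of them. Theorem 2 gives the critical rate in terms of the spacings between quantiles of the true OR. We know of no earlier necessary and sufficient condition of either kind.

## 2 Background

### 2.1 Identification and notation

We observe $n$ independent copies of $O=(W,A,Y)\sim P_0$, with $W\in\mathbb R^d$, $A\in\{0,1\}$ and $Y\in[0,1]$. The OR is $\bar Q_0(w)=E(Y\mid A=1,W=w)$ and the PS is $\bar G_0(w)=\mathrm{pr}(A=1\mid W=w)$. Under the usual causal assumptions, the mean outcome under treatment is $\psi_0=E\bar Q_0(W)$. The ATE is a difference of two such means, so we study $\psi_0$.

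We abbreviate
$$X=\bar Q_0(W),\qquad G=\bar G_0(W),\qquad \Gamma(x)=\mathrm{pr}(A=1\mid X=x).$$
Thus $X$ is a unit's true risk and $\Gamma$ is the *adaptive PS*. Throughout, $G\ge\gamma$ for some unknown $\gamma>0$, and we fix a version of $\Gamma$ with values in $[\gamma,1]$. We write $P_n$ for the sample average, and $\|\cdot\|$ and $\|\cdot\|_n$ for the $L^2(P_0)$ and $L^2(P_n)$ norms.

### 2.2 Outcome-adaptive estimators

An *OR estimator* is a random function $\bar Q_n:\mathbb R^d\to[0,1]$ that is independent of the sample. Cross-fitting is discussed in Section 3.3. We write $S=\bar Q_n(W)$, so the regression error is $\|S-X\|$.

An estimator $\psi_n$ is *outcome-adaptive* if it is a possibly randomized function of $(S_i,A_i,A_iY_i)$, $i=1,\dots,n$. With an independently fitted OR, this class contains the estimators of $\psi_0$ in Benkeser et al. (2020). It also contains calibrated plug-in estimators, and matching or stratification on the fitted score. Our negative results allow the function to depend on $P_0$ in any way.

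Put $f(s)=A(Y-s)/\Gamma(s)+s$. The conclusion of Theorem 1 of Benkeser et al. (2020) is the expansion
$$\psi_n=P_nf(X)+o_p(n^{-1/2}).\tag{1}$$
It implies that $n^{1/2}(\psi_n-\psi_0)$ is asymptotically normal with mean zero and variance $\tau_0^2=\mathrm{var}\,f(X)$. For binary $Y$, the efficiency bound $\sigma_0^2$ satisfies
$$\sigma_0^2-\tau_0^2=E\left[X(1-X)\left\{\frac1G-\frac1{\Gamma(X)}\right\}\right]\ge0.\tag{2}$$
The gain therefore comes from variation of $G$ among units with the same $X$.

### 2.3 Large-sample theory

Even if $\Gamma$ were known, using $S$ in place of $X$ would produce the bias
$$\beta(S):=Ef(S)-\psi_0=E\left[\left\{1-\frac{G}{\Gamma(S)}\right\}(S-X)\right].\tag{3}$$
Product formulas of this type appear in D'Amour and Franks (2021), Chernozhukov et al. (2021) and Aradillas Fernández et al. (2026). Whenever there is a gain in (2), the first factor in (3) does not vanish at $S=X$. The Cauchy–Schwarz inequality then bounds the bias only to first order in $\|S-X\|$. First-order effects of estimated regressors are familiar from Hahn and Ridder (2013).

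We ask when processing the fitted values can remove this first-order term. Treating the OR as a black box with a known rate follows Balakrishnan et al. (2023) and Jin and Syrgkanis (2024). Their lower bounds, and those of Bonvini et al. (2024), are worst cases over classes of distributions. Here $P_0$ is fixed and only the OR estimator varies.

The negative results use the following regularity condition.

**(i)** $Y$ is binary, the law of $W$ has no atoms, and $G$ and $X$ lie in $[\gamma,1-\gamma]$.

## 3 Methods

### 3.1 Regression error $o_p(n^{-1/4})$

Let $(X',G')$ be an independent copy of $(X,G)$. The relevant condition is that, for some $L<\infty$,
$$|G-G'|\le L\,|X-X'|\quad\text{almost surely on the event }\{X\ne X'\}.\tag{4}$$
The condition does not compare units with tied risks.

A fitted OR will usually break ties, and may thereby reveal the very variation in $G$ that we hope to ignore. Our first estimator restores the ties before adjusting. It combines histogram calibration (Zadrozny and Elkan, 2001), randomly shifted bins (as in Błasiok et al., 2023) and subclassification (Cochran, 1968).

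1. *Split the sample* into two halves of sizes $n_1=\lfloor n/2\rfloor$ and $n_2=n-n_1$.
2. *Calibrate the OR.* Cut $[0,1]$ into $\lceil n^{1/3}\rceil$ bins of equal length. Let $\tilde S$ be the mean outcome of the treated units in the first half whose fitted value lies in the same bin as $S$. Set $\tilde S=0$ if there are none.
3. *Round.* Draw one $U\sim\mathrm{Uniform}(0,1)$, put $h=n^{-3/10}$, and let $R=h\lfloor \tilde S/h+U\rfloor$.
4. *Stratify the second half on $R$.* Let stratum $k$ contain $N_k$ units, of which $M_k$ are treated, with mean outcome $\bar Y_k$. Set $\bar Y_k=0$ if $M_k=0$.
5. *Compute the estimate* $n_2^{-1}\sum_kN_k\bar Y_k$. Exchange the halves, and let $\psi_n^{\mathrm{str}}$ be the size-weighted average of the two estimates.

The procedure needs no knowledge of $L$, $\gamma$, the regression error or the location of the ties.

**Theorem 1.**

*(a) If (4) holds, then $\psi_n^{\mathrm{str}}$ satisfies (1) for every OR estimator with $\|S-X\|=o_p(n^{-1/4})$.*

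*(b) Suppose that (i) holds and (4) fails for every $L$. Let $\psi_n$ be any outcome-adaptive estimator that satisfies (1) when $\bar Q_n=\bar Q_0$. Then there is an OR estimator with $\|S-X\|=o_p(n^{-1/4})$ for which $n^{1/2}|\psi_n-\psi_0|\to\infty$ in probability.*

The proof is in Appendix B. Lemma 2 there shows that (4) forces $G=\Gamma(X)$ unless $X$ is an isolated point of its support. So when $o_p(n^{-1/4})$ is enough by itself, the entire gain in (2) comes from isolated ties.

### 3.2 The critical rate

Now let a rate $\epsilon_n>0$ be given. We call it *sufficient at $P_0$* if a single outcome-adaptive estimator satisfies (1) for every OR estimator with $\|S-X\|=O_p(\epsilon_n)$.

Let $q$ be the quantile function of $X$. A *window* is an interval $(u,v)$, with $0<u<v<1$, on which $q$ is not constant. For large $n$, define
$$\rho_n(u,v)=\left[\int_u^v\{q(z+n^{-1/2})-q(z)\}^2\,dz\right]^{1/2}.\tag{5}$$
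The difference in braces is the range of true risk in a group of consecutive ranks holding a fraction $n^{-1/2}$ of the population. The rate condition is
$$\epsilon_n=o\{\rho_n(u,v)\}\quad\text{for every window }(u,v).\tag{6}$$

We use two more regularity conditions. The first says that there is something to gain at every level of risk. The second is needed only for the explicit estimator.

**(ii)** $\mathrm{var}(G\mid X)\ge\gamma$ almost surely.

**(iii)** $\Gamma(X)=\mathrm{expit}\{\theta_0^\top b(X)\}$ almost surely. Here $b$ is a known, twice continuously differentiable, vector-valued function on $[0,1]$, the matrix $E\{b(X)b(X)^\top\}$ is nonsingular, and $\theta_0$ lies in a known compact convex set $\Theta$.

Our second estimator passes the fitted values through a monotone map that is close to the identity but nearly flat where most of the data lie. Let $\mathcal F$ be the set of nondecreasing maps $\mu:[0,1]\to[0,1]$ with a Lipschitz derivative, and put $r_\theta(s)=1+\exp\{-\theta^\top b(s)\}$.

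1. *Flatten the OR.* Choose $\hat\mu\in\mathcal F$ measurably, within $1/n$ of minimizing the convex criterion $\|\mu(S)-S\|_n+\mathrm{pen}_n(\mu)$, where
$$\mathrm{pen}_n(\mu)=n^{1/2}\{\epsilon_n\|\mu'(S)\|_n+\epsilon_n^2\,\mathrm{Lip}(\mu')\}.$$
2. *Form corrected weights* $H_\theta=A\{r_\theta(S)+r_\theta'(S)(Y-S)\}$.
3. *Estimate the adaptive PS.* Let $\hat\theta$ minimize $|P_n[b\{\hat\mu(S)\}(1-H_\theta)]|$ over $\Theta$.
4. *Compute the estimate* $\psi_n^{\mathrm{flat}}=P_n\Phi\{\hat\mu(S),\hat\theta\}$, where
$$\Phi(x,\theta)=x+A\,r_\theta(S)(Y-S)+H_\theta(S-x).$$

Derivative penalties play a similar role in Wasserstein-robust optimization (Gao et al., 2024).

**Theorem 2.** *Suppose that $X$ is not constant.*

*(a) If (6) holds, then $\epsilon_n$ is sufficient at $P_0$. If (iii) also holds, then $\psi_n^{\mathrm{flat}}$ satisfies (1) for every OR estimator with $\|S-X\|=O_p(\epsilon_n)$.*

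*(b) If (i) and (ii) hold and (6) fails, then $\epsilon_n$ is not sufficient at $P_0$.*

The proof is in Appendix C. Without (iii), the estimator used to prove sufficiency depends on $P_0$. Its purpose is to show that (6) is the exact boundary. Under (iii), the boundary is reached knowing only $\epsilon_n$, $b$ and $\Theta$.

**Corollary 1.** *Suppose that $X$ is not constant and that (i) and (ii) hold.*

*(a) Every rate $\epsilon_n=o(n^{-1/4})$ is sufficient if and only if the support of $X$ contains no interval.*

*(b) If the law of $X$ dominates a positive multiple of Lebesgue measure on some interval, then $\epsilon_n$ is sufficient if and only if $\epsilon_n=o(n^{-1/2})$.*

Part (a) is compatible with Theorem 1(b). If $X$ is supported on a Cantor set, each given rate $o(n^{-1/4})$ has its own estimator, but no estimator serves all of these rates. The exponents $1/4$ and $1/2$ also govern the quadratic Wasserstein error of empirical distributions, for laws with gaps and for regular densities respectively (Bobkov and Ledoux, 2019).

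### 3.3 Variance estimation

For $\psi_n^{\mathrm{str}}$, use the sample variance of $A_i(N_k/M_k)(Y_i-\bar Y_k)+\bar Y_k$. Here $k$ is the stratum of unit $i$, and the first term is zero when $A_i=0$. For $\psi_n^{\mathrm{flat}}$, use the sample variance of $\Phi\{\hat\mu(S_i),\hat\theta\}$. The proofs of Theorems 1(a) and 2(a) show that these are consistent for $\tau_0^2$. When $\tau_0>0$, Wald intervals therefore have nominal asymptotic coverage at $P_0$.

**Remark.** To use a single data set, split it into a fixed number of folds, apply either procedure in each fold with the OR fitted on the others, and average. The expansions (1) add, so no efficiency is lost. For the ATE, apply the procedure to each arm and subtract.

## 4 Examples

### 4.1 Finitely many risk levels

Suppose that $\bar Q_0$ takes finitely many values, as a regression tree does. The values, their number and the sets on which they are taken may all be unknown. Condition (4) holds with $1/L$ equal to the smallest gap between values. Thus $\psi_n^{\mathrm{str}}$ attains $\tau_0^2$ with any $o_p(n^{-1/4})$ learner and any measurable PS bounded away from zero.

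### 4.2 A smooth outcome regression

Suppose that $\bar Q_0$ is continuously differentiable with nonzero gradient on an open set where $W$ has a density bounded below. A change of variables shows that Corollary 1(b) applies under (i) and (ii). Even the parametric rate $\epsilon_n=n^{-1/2}$ is then not sufficient.

### 4.3 Additive binary risk factors

Let $\zeta_1,\zeta_2,\dots$ be independent Bernoulli variables with mean $p\in(0,1/2]$, and let $I$ be an independent random sign. Take $Y$ binary and
$$X=\tfrac14+\tfrac12\sum_{j\ge1}2^{-j}\zeta_j,\qquad W=(X,I),\qquad G=\mathrm{expit}(X)+I/10.$$
Conditions (i)–(iii) hold. Appendix D shows that $\epsilon_n$ is sufficient if and only if
$$\epsilon_n=o\big(n^{-(1+\alpha)/4}\big),\qquad\text{where }\ p^{-\alpha}+(1-p)^{-\alpha}=4.$$
The critical exponent $(1+\alpha)/4$ equals $1/2$ at $p=1/2$. It is about $0.37$ at $p=0.1$ and $0.31$ at $p=0.01$, and it tends to $1/4$ as $p\to0$. By continuity, every exponent in $(1/4,1/2]$ occurs. In particular, a learner with rate $n^{-1/3}$ yields super efficiency at $p=0.01$, although $X$ has no ties and its support has no gaps.

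## 5 Discussion

The accuracy needed for outcome-adaptive super efficiency is governed by the distribution of true risk. The $n^{-1/4}$ rule is right when risk takes separated values. When risk has a regular density, no rate short of $o(n^{-1/2})$ will do, so a requirement of the order used by Waagepetersen et al. (2026) cannot be relaxed there for the expansion (1).

These results do not contradict the theorem of Benkeser et al. (2020). They show exactly where assumptions on the learner beyond its rate are unavoidable. The negative results construct OR estimators with a prescribed accuracy, and do not assert that every learner with that accuracy fails.

Several limitations remain. The positive results are pointwise in $P_0$, as is usual for super-efficient estimators, and they assume that the PS is bounded away from zero. We have not studied finite-sample performance. Finally, we have not determined how far (iii) can be weakened while keeping an estimator that reaches (6) without knowledge of $P_0$.

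## Appendix A. Preliminaries

For the positive results, we may take $\bar Q_n$ to be a deterministic sequence with the stated rate. Indeed, a conclusion that holds along every such sequence holds uniformly over the corresponding $L^2$ balls, and we may then condition on $\bar Q_n$.

For the negative results, we use *randomized scores* $S_i=s_n(W_i,U_i)\in[0,1]$, where the $U_i$ are independent uniform variables, independent of the sample. Formula (3) holds for these scores. By Chebyshev's inequality, if $E\{f(S)-f(X)\}^2\to0$, then
$$P_nf(S)=P_nf(X)+\beta(S)+o_p(n^{-1/2}).\tag{7}$$

**Lemma 1.** *Suppose that the law of $W$ has no atoms. For every randomized score, there is an OR estimator with $E\|\bar Q_n-\bar Q_0\|^2=E(S-X)^2$ such that the laws of $\{O_i,\bar Q_n(W_i)\}_{i\le n}$ and $(O_i,S_i)_{i\le n}$ are within $1/n$ in total variation.*

*Proof.* Partition $\mathbb R^d$ into $n^3$ cells of equal probability, and let $c(w)$ be the cell containing $w$. Attach an independent uniform variable $V_c$ to each cell, and set $\bar Q_n(w)=s_n(w,V_{c(w)})$. Fubini's theorem gives the first claim. With probability at least $1-1/n$, the $W_i$ lie in distinct cells. Given such a sample, the $V_{c(W_i)}$ are independent and uniform. ∎

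We also use Le Cam's contiguity argument in the following form. If $\chi^2(\mathcal L_n',\mathcal L_n)\le C/n$, then the likelihood ratio of the $n$-fold products has second moment at most $e^C$. By the Cauchy–Schwarz inequality, a statistic that is $o_p(1)$ under sampling from $\mathcal L_n$ is also $o_p(1)$ under sampling from $\mathcal L_n'$.

## Appendix B. Details for Theorem 1

Let $\mathcal I$ be the countable set of isolated points of the support of $X$.

**Lemma 2.** *Under (4), $G=\Gamma(X)$ almost surely on $\{X\notin\mathcal I\}$.*

*Proof.* Take conditional expectations in (4), first given $(X,G,X')$ and then given $(X,X')$. On $\{X\ne X'\}$, both $|G-\Gamma(X')|$ and $|\Gamma(X)-\Gamma(X')|$ are at most $L|X-X'|$. Hence $|G-\Gamma(X)|\le2L|X-X'|$ almost surely on that event. Every punctured neighborhood of a non-isolated support point has positive probability. The claim follows from Fubini's theorem. ∎

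### Proof of Theorem 1(a)

It suffices to prove (1) for one half of the sample.

*Step 1: rounding preserves the rate.* In Steps 1 and 2, expectations also average over the first half and $U$. Let $B$ be the bin containing $S$, and let $m_B=E(X\mid B,A=1)$. This function minimizes $E\{G(X-m_B)^2\}$ among functions of $B$. Comparing it with the midpoint of the bin gives
$$E\{G(X-m_B)^2\}\le(\|S-X\|+n^{-1/3})^2=o(n^{-1/2}).\tag{8}$$
If $T$ treated units of the first half fall in a given bin, the conditional mean squared error of $\tilde S$ about $m_B$ in that bin is at most $2/(T+1)$. A binomial $T$ with parameters $(N,p)$ satisfies $E\{1/(T+1)\}\le1/\{(N+1)p\}$. Summing over bins,
$$E(\tilde S-m_B)^2\le\frac{2\lceil n^{1/3}\rceil}{\gamma n_1}=O(n^{-2/3}).\tag{9}$$
Since $|R-\tilde S|\le h=o(n^{-1/4})$, we obtain $E(R-X)^2=o(n^{-1/2})$.

*Step 2: isolated ties are restored.* Fix $x\in\mathcal I$, and choose $\delta>0$ such that no other support point lies within $\delta$ of $x$. Write $E_1$ and $\mathrm{var}_1$ for moments given $B$ and $A=1$, and put $\pi_B=\mathrm{pr}(X=x\mid B,A=1)$. Then
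$$\pi_B|m_B-x|\le\delta^{-1}\pi_BE_1(X-x)^2\le\delta^{-1}\mathrm{var}_1(X).$$
For the second inequality, write the variance as half the mean squared difference of two independent draws, and keep the events on which exactly one draw equals $x$.

Multiply by $G$, take expectations and use (8). This gives $E\{1(X=x)|m_B-x|\}=o(n^{-1/2})$. With (9), it follows that $E\{1(X=x)|\tilde S-x|\}=O(n^{-1/3})$.

The random shift separates two numbers at distance $a$ with probability at most $a/h$. Therefore, with $R_x=h\lfloor x/h+U\rfloor$,
$$\mathrm{pr}(X=x,\ R\ne R_x)=O(n^{-1/30}).\tag{10}$$

*Step 3: the weights converge.* From now on, condition on the first half and $U$. Put
$$G_R=E(G\mid R),\qquad m_R=\frac{E(GX\mid R)}{G_R},\qquad f_R=\frac{A(Y-m_R)}{G_R}+m_R.$$
For any Lipschitz function $\phi$ on $\mathbb R$,
$$\|E\{\Gamma(X)\mid R\}-\Gamma(X)\|\le\|\phi(R)-\Gamma(X)\|\le\mathrm{Lip}(\phi)\|R-X\|+\|\phi(X)-\Gamma(X)\|.$$
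Lipschitz functions are dense in $L^2$, so the left side is $o_p(1)$.

By Lemma 2, $G-\Gamma(X)=\sum_{x\in\mathcal I}e_x$, where $e_x=\{G-\Gamma(x)\}1(X=x)$ has mean zero. The numbers $E\{e_x1(R=k)\}$ sum to zero over $k$, so the term with $k=R_x$ is bounded by the absolute sum of the others. Hence
$$E|E(e_x\mid R)|\le2\,\mathrm{pr}(X=x,\ R\ne R_x).$$
By (10) and dominated convergence, the sum of these bounds over $x$ is $o_p(1)$. All variables are bounded, so $\|G_R-\Gamma(X)\|=o_p(1)$.

As in (8), $\|m_R-X\|^2\le\|R-X\|^2/\gamma$. We conclude that $\|f_R-f(X)\|=o_p(1)$.

*Step 4: the bias is of second order.* Since $R$ is discrete, (4) holds for two independent draws from any stratum of positive probability. The product $(G-G')(X-X')$ vanishes on ties. Therefore $|\mathrm{cov}(G,X\mid R)|\le L\,\mathrm{var}(X\mid R)$, and
$$|P_0f_R-\psi_0|=\left|E\,\frac{\mathrm{cov}(G,X\mid R)}{G_R}\right|\le\frac L\gamma\|R-X\|^2=o_p(n^{-1/2}).$$
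Let $P_{n_2}$ denote the average over the second half. Step 3 and Chebyshev's inequality now give $P_{n_2}f_R=P_{n_2}f(X)+o_p(n^{-1/2})$.

*Step 5: linearization.* There are $K\le n^{3/10}+2$ strata. Write $G_k$ and $m_k$ for the values of $G_R$ and $m_R$ in stratum $k$. Then
$$\sum_kN_k\bar Y_k-n_2P_{n_2}f_R=\sum_{k:M_k>0}\left(\frac{N_k}{M_k}-\frac1{G_k}\right)M_k(\bar Y_k-m_k)-\sum_{k:M_k=0}N_km_k.$$
The last sum has mean at most $K/\gamma$, because $N(1-\gamma)^N\le1/\gamma$.

Given all $(R_i,A_i)$, the terms of the first sum are independent and centered. Their variances are at most
$$V_k=1(M_k>0)\frac{(M_k-N_kG_k)^2}{G_k^2M_k}.$$
Let $T$ and $T^*$ be binomial with parameters $(N,p)$ and $(N+1,p)$. The identity $\binom Nj/(j+1)=\binom{N+1}{j+1}/(N+1)$ gives
$$E\,\frac{(T-Np)^2}{T+1}\le\frac{E(T^*-1-Np)^2}{(N+1)p}\le1+\frac1p.$$
Hence $EV_k\le4/\gamma^3$. The estimate therefore differs from $P_{n_2}f_R$ by $O_p(K/n)=o_p(n^{-1/2})$, which proves (1).

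Finally, the empirical mean squared difference between $f_R$ and the values used in Section 3.3 is at most
$$\frac2{n_2}\sum_k\{V_k+\gamma^{-2}N_k(\bar Y_k-m_k)^2\}=O_p(K/n).$$
Here we used $E\{N_k(\bar Y_k-m_k)^2\}\le E\{2N_k/(M_k+1)\}\le2/\gamma$. Together with Step 3, this proves consistency of the variance estimator. ∎

### Proof of Theorem 1(b)

Let $X'$ be a copy of $X$ independent of $O$, and put $\Delta=\{1-G/\Gamma(X')\}(X'-X)$. Fix an integer $j\ge1$.

Suppose that $|\Delta|\le j^2(X'-X)^2$ almost surely. Then $|G-\Gamma(X')|\le j^2|X-X'|$ on $\{X\ne X'\}$. The same bound holds for $|G'-\Gamma(X)|$ by symmetry, and for $|\Gamma(X)-\Gamma(X')|$ by averaging. This gives (4) with $L=3j^2$, contrary to assumption.

Hence, for one choice of sign, the event $\mathcal E_j=\{\pm\Delta>j^2(X'-X)^2\}$ has positive probability. On this event $X'\ne X$, so $v_j=E\{(X'-X)^21(\mathcal E_j)\}>0$.

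For large $n$, toss an independent coin with success probability $\pi=n^{-1/2}/(jv_j)$. Set $S=X'$ if the coin succeeds and $\mathcal E_j$ occurs, and set $S=X$ otherwise. This randomized score satisfies
$$E(S-X)^2=n^{-1/2}/j,\qquad|\beta(S)|\ge j\,n^{-1/2}.$$

Take as dominating measure the law of $X$ times counting measure on the three values of $(A,AY)$. By (i), the density of $(X,A,AY)$ is at least $\gamma^2$. The law of $(S,A,AY)$ is obtained by removing one measure and adding another, each with density at most $\pi$. Its chi-squared divergence from the law of $(X,A,AY)$ is therefore at most $3\pi^2/\gamma^2=O(1/n)$.

The statistic $n^{1/2}\{\psi_n-P_nf(S)\}$ depends on the data only through $(S_i,A_i,A_iY_i)$. It is $o_p(1)$ when $S=X$. By contiguity, it is also $o_p(1)$ for our randomized score. Since $\mathrm{pr}(S\ne X)\to0$, formula (7) applies, and $n^{1/2}\{\psi_n-\psi_0-\beta(S)\}$ converges in law to $N(0,\tau_0^2)$.

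Consequently, for all $n$ beyond some $n(j)$,
$$\mathrm{pr}(n^{1/2}|\psi_n-\psi_0|\le j/2)\le(4\tau_0^2+1)/j^2.$$
Let $j=j_n\to\infty$ so slowly that $n\ge n(j_n)$ for large $n$, and apply Lemma 1. ∎

## Appendix C. Details for Theorem 2

Write $t=n^{-1/2}$. For every window, there is a $c>0$ such that, for large $n$,
$$ct\le\int_u^v\{q(z+t)-q(z)\}\,dz=\int_v^{v+t}q-\int_u^{u+t}q\le t.\tag{11}$$
Since $0\le q\le1$, it follows that $cn^{-1/2}\le\rho_n(u,v)\le n^{-1/4}$. A nonconstant $X$ has at least one window, so (6) implies $\epsilon_n=o(n^{-1/4})$.

**Lemma 3.** *Under (6), for every $\eta>0$ there are deterministic $\mu_n\in\mathcal F$ such that*
$$\limsup_n\|\mu_n(X)-X\|^2\le3\eta,\qquad n^{1/2}\{\epsilon_n\|\mu_n'(X)\|+\epsilon_n^2\,\mathrm{Lip}(\mu_n')\}\to0.$$

*Proof.* First fix a window $(u,v)$, and abbreviate $\rho=\rho_n(u,v)$. For $z_0\in[u,u+t)$, put $x_j=q(z_0+jt)$, and let $J$ be the first index with $z_0+Jt\ge v$. Set
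$$\Sigma=\sum_{0\le j<J}(x_{j+1}-x_j)^2.$$
The integral of $\Sigma$ over $z_0$ equals $\rho^2$, so we can choose $z_0$ with $\Sigma\ge\rho^2/t$.

Let $d(s)$ be the distance from $s$ to $\{x_0,\dots,x_J\}$ for $s\in[x_0,x_J]$, and let $d(s)=0$ elsewhere. This function is 1-Lipschitz and has integral $\Sigma/4$. Each open interval $(x_j,x_{j+1})$ has probability at most $t$, so $\|d(X)\|^2\le t\Sigma/4$.

Define $\varphi(s)=(4/\Sigma)\int_0^sd$. This function belongs to $\mathcal F$. It equals $0$ for $s\le q(u)$ and $1$ for $s\ge q(v+t)$. Moreover, $\|\varphi'(X)\|\le2t/\rho$ and $\mathrm{Lip}(\varphi')\le4t/\rho^2$. Thus
$$n^{1/2}\{\epsilon_n\|\varphi'(X)\|+\epsilon_n^2\,\mathrm{Lip}(\varphi')\}\le\frac{2\epsilon_n}\rho+\frac{4\epsilon_n^2}{\rho^2}\to0.\tag{12}$$

Now choose continuity points $u_0<\dots<u_M$ of $q$ that cut $(0,1)$ into intervals of length at most $\eta$. Put $a_i=q(u_{i+1})-q(u_i)$. If $a_i>0$, then $(u_i,u_{i+1})$ is a window, and we let $\varphi_i$ be the function just constructed for it. Set
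$$\mu_n=q(u_0)+\sum_{i:a_i>0}a_i\varphi_i\in\mathcal F.$$
The second claim follows from (12).

For $z\in[u_i+t,u_{i+1}]$, both $q(z)$ and $\mu_n\{q(z)\}$ lie in $[q(u_i),q(u_{i+1})]$. The remaining values of $z$ have measure at most $2\eta+Mt$. Hence
$$\|\mu_n(X)-X\|^2\le\eta\sum_ia_i^2+2\eta+Mt\le3\eta+Mt.\qquad∎$$

### Proof of Theorem 2(a)

We use Taylor's inequality
$$|\mu(S)-\mu(X)|\le\min\{\mu'(S),\mu'(X)\}\,|S-X|+\mathrm{Lip}(\mu')(S-X)^2,\qquad\mu\in\mathcal F.\tag{13}$$

*Sufficiency for arbitrary $\Gamma$.* Approximate $1/\Gamma(X)$ in $L^2$ by bounded Lipschitz functions of $X$, and substitute these into $f$. Lemma 3 and a diagonal argument then give maps $\mu_n\in\mathcal F$ and functions $f_n(s)$ of $(s,A,AY)$, with Lipschitz constants $C_n$ in $s$, such that
$$\|f_n\{\mu_n(X)\}-f(X)\|\to0,\qquad C_nn^{1/2}\{\epsilon_n\|\mu_n'(X)\|+\epsilon_n^2\,\mathrm{Lip}(\mu_n')\}\to0.$$
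These choices do not depend on the OR estimator. Define
$$\psi_n=\psi_0+P_nf_n\{\mu_n(S)\}-P_0f_n\{\mu_n(X)\}.$$
By (13) and Markov's inequality, replacing $S$ by $X$ changes $\psi_n$ by $o_p(n^{-1/2})$. Chebyshev's inequality then gives (1).

We now assume (iii) and study $\psi_n^{\mathrm{flat}}$.

*Step 1: the fitted map.* We have $\|S-X\|_n=O_p(\epsilon_n)$. By (13),
$$P_n|\mu(S)-\mu(X)|\le O_p(n^{-1/2})\,\mathrm{pen}_n(\mu),$$
where the $O_p$ term does not depend on $\mu$.

For the maps in Lemma 3, $\|\mu_n'(S)\|_n\le\|\mu_n'(X)\|_n+\mathrm{Lip}(\mu_n')\|S-X\|_n$, so $\mathrm{pen}_n(\mu_n)=o_p(1)$. The last display then gives $\|\mu_n(S)-\mu_n(X)\|_n=o_p(1)$. Their criterion value is therefore at most $(3\eta)^{1/2}+o_p(1)$.

Since $\eta$ is arbitrary, the criterion at $\hat\mu$ is $o_p(1)$. Hence
$$P_n|\hat\mu(S)-\hat\mu(X)|=o_p(n^{-1/2}),\qquad\|\hat\mu(X)-X\|_n=o_p(1).\tag{14}$$

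*Step 2: two uniform bounds.* Write $r=r_{\theta_0}$ and $H=H_{\theta_0}$. The variable $H$ is bounded uniformly in $n$. Taylor's theorem gives $E(H\mid W)=G\,r(X)+O\{(S-X)^2\}$. Since $E\{G\,r(X)\mid X\}=1$,
$$\sup_{|\phi|\le1}|P_0\{\phi(X)(1-H)\}|=O(\epsilon_n^2)=o(n^{-1/2}).\tag{15}$$

Monotone maps into $[0,1]$ have $L^2$ bracketing entropy at most $C/\delta$ at radius $\delta$ (van der Vaart, 1998, Example 19.11). The same bound, with a constant free of $n$, holds for the three classes
$$b\{\mu(X)\}(1-H),\qquad\{\mu(X)-X\}(1-H),\qquad\{\mu(X)-X\}^2,\qquad\mu\in\mathcal F,$$
because each is a uniformly Lipschitz transformation of $\mu(X)$.

For a uniformly bounded class with this entropy and with $L^2$ norms below $\delta$, Lemma 19.36 of van der Vaart (1998) gives
$$E\sup_g|n^{1/2}(P_n-P_0)g|\le C'(\delta^{1/2}+\delta^{-1}n^{-1/2}).\tag{16}$$
Applied to the third class, (16) and (14) show that $\|\hat\mu(X)-X\|=o_p(1)$.

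Next apply (16) to the first class with fixed $\delta$. Also apply it to the members of the second class with norm below $\delta$, letting $n\to\infty$ and then $\delta\to0$. With (14) and (15), we obtain
$$P_n[b\{\hat\mu(S)\}(1-H)]=O_p(n^{-1/2}),\qquad P_n[\{\hat\mu(S)-X\}(1-H)]=o_p(n^{-1/2}).\tag{17}$$

*Step 3: estimating $\theta_0$ has no first-order effect.* Let $\Lambda_n(\theta)=P_n[b\{\hat\mu(S)\}(1-H_\theta)]$, and put $c_\theta=b\exp(-\theta^\top b)$. The derivative of $\Lambda_n$ is
$$P_n\big[A\,b\{\hat\mu(S)\}\{c_\theta(S)+c_\theta'(S)(Y-S)\}^\top\big].$$
The summand is Lipschitz in $S$, $\hat\mu(S)$ and $\theta$. By (14) and the uniform law of large numbers, the derivative converges in probability, uniformly on $\Theta$, to
$$E\big[\Gamma(X)\exp\{-\theta^\top b(X)\}\,b(X)b(X)^\top\big].$$
These matrices are uniformly positive definite. Integrating along the segment from $\theta_0$ to $\hat\theta$ gives, for some $c>0$,
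$$\{c-o_p(1)\}\,|\hat\theta-\theta_0|\le|\Lambda_n(\hat\theta)-\Lambda_n(\theta_0)|\le2|\Lambda_n(\theta_0)|=O_p(n^{-1/2}).$$

In the same way, the $\theta$-derivative of $P_n\Phi\{\hat\mu(S),\theta\}$ converges uniformly in probability to $-E\{A\,c_\theta(X)(Y-X)\}=0$. Hence $\psi_n^{\mathrm{flat}}=P_n\Phi\{\hat\mu(S),\theta_0\}+o_p(n^{-1/2})$.

*Step 4: conclusion.* The function $\Phi(x,\theta_0)$ is linear in $x$ with slope $1-H$. By (17), $\psi_n^{\mathrm{flat}}=P_n\Phi(X,\theta_0)+o_p(n^{-1/2})$. Direct calculation gives
$$P_0\Phi(X,\theta_0)-\psi_0=-E\{G\,r'(S)(S-X)^2\}=o(n^{-1/2}),\qquad\|\Phi(X,\theta_0)-f(X)\|=O(\epsilon_n).$$
Chebyshev's inequality yields (1).

Finally, $\|\Phi\{\hat\mu(S),\hat\theta\}-f(X)\|_n=o_p(1)$ by (14) and Step 3. The variance estimator is therefore consistent. ∎

### Proof of Theorem 2(b)

We construct two scores whose biases differ at order $n^{-1/2}$ but whose observable laws are contiguous.

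Since (6) fails, there are a window $(u,v)$, a constant $C$ and an infinite set of $n$ along which $\rho_n(u,v)\le C\epsilon_n$. We work along this set, with $n$ large enough that $v+t<1$. For other $n$, take $S=X$.

Let $F$ be the distribution function of $X$, let $U'$ be an independent uniform variable, and put $Z=F(X-)+U'\{F(X)-F(X-)\}$. Then $Z$ is uniform, $X=q(Z)$ almost surely, and $Z$ is independent of $O$ given $X$. Define
$$\xi=\frac{E(G^2\mid X)-\Gamma(X)G}{\mathrm{var}(G\mid X)},\qquad\kappa(z)=\frac\gamma4\max\{0,\min(z-u,v-z)\}.$$
By (ii), $|\xi|\le1/\gamma$. By construction,
$$E(\xi\mid Z)=1,\qquad E(\xi G\mid Z)=0.\tag{18}$$

For each sign, use fresh randomness to move a unit from $Z$ to $Z+t$ with probability
$$\pi^\pm=\tfrac14\,1(u<Z<v)\pm\kappa(Z)\xi\in[0,\tfrac12].$$
Call the resulting position $Z^\pm$, and set $S^\pm=q(Z^\pm)$. Then $E(S^\pm-X)^2\le\rho_n(u,v)^2\le C^2\epsilon_n^2$.

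*The laws are contiguous.* For each value $e$ of $(A,AY)$, let $p(z,e)$ be its probability given $Z=z$. Let $m^\pm(z,e)$ be the probability, given $Z=z$, that it occurs and the unit moves, taken to be zero for $z\notin(u,v)$. The density of $(Z^\pm,A,AY)$ is
$$p^\pm(z,e)=p(z,e)-m^\pm(z,e)+m^\pm(z-t,e).$$

For $e=(1,y)$, we have $m^\pm(z,e)=E(\pi^\pm G\mid Z=z)\,q(z)^y\{1-q(z)\}^{1-y}$. By (18), this does not depend on the sign, so $p^+=p^-$.

For $e=(0,0)$, formula (18) gives $m^+-m^-=2\kappa$. Hence $|p^+-p^-|=2|\kappa(z-t)-\kappa(z)|\le\gamma t/2$. Also $p^-\ge\gamma/2$, because every unit stays in place with probability at least $1/2$.

It follows that $\chi^2(p^+,p^-)\le t^2=1/n$.

*The biases differ.* By (3) and (18),
$$\beta(S^+)-\beta(S^-)=2\int_u^v\kappa(z)\{q(z+t)-q(z)\}\,dz.$$
The window contains a smaller window on which $\kappa$ is bounded away from zero. By (11), this difference is at least $c'n^{-1/2}$ for some $c'>0$ and all large $n$.

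*Contradiction.* Suppose that an outcome-adaptive $\psi_n$ satisfies (1) for every OR estimator with error $O_p(\epsilon_n)$. By Lemma 1, it satisfies (1) for both $S^+$ and $S^-$.

Continuity of translation in $L^2$, applied to $q$ and $\Gamma\circ q$, gives $E\{f(S^\pm)-f(X)\}^2\to0$. By (7), the statistic $D_n=n^{1/2}\{\psi_n-P_nf(S)\}$ satisfies
$$D_n+n^{1/2}\beta(S^\pm)=o_p(1)\quad\text{under }p^\pm.$$
This statistic depends on the data only through $(Z_i^\pm,A_i,A_iY_i)$, and it is the same function for both signs. By contiguity, $D_n+n^{1/2}\beta(S^-)=o_p(1)$ under $p^+$ as well. Therefore $n^{1/2}\{\beta(S^+)-\beta(S^-)\}\to0$, a contradiction. ∎

## Appendix D. Details for Corollary 1 and Section 4.3

### Proof of Corollary 1

Suppose that the support contains no interval. The range of $q$ lies in the support, so $q$ must have a jump inside every window. A jump of size $\delta$ gives $\rho_n^2\ge\delta^2t$ for large $n$. Every $\epsilon_n=o(n^{-1/4})$ therefore satisfies (6).

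Suppose instead that the support contains an interval, and take $x_1<x_2<x_3$ in its interior. Then $q$ is continuous on $[F(x_1),F(x_3)]$, and $(F(x_1),F(x_2))$ is a window. On this window, (11) and uniform continuity give
$$\rho_n^2\le t\sup_z\{q(z+t)-q(z)\}=o(t).$$
So $\epsilon_n=\rho_n$ is $o(n^{-1/4})$ and violates (6). This proves (a).

Under the hypothesis of (b), choose $x_1,x_2,x_3$ inside the given interval. Then $q$ is Lipschitz on $[F(x_1),F(x_3)]$, so $\rho_n=O(n^{-1/2})$ on this window. By (11), every window has $\rho_n\ge cn^{-1/2}$ for some $c>0$. Hence (6) is equivalent to $\epsilon_n=o(n^{-1/2})$. ∎

### The exponent in Section 4.3

Here $q$ is continuous and strictly increasing. A finite word $\omega$ of initial digits, with length $|\omega|$ and probability $p_\omega$, corresponds to an interval of ranks of length $p_\omega$. Over this interval, $q$ increases by $2^{-|\omega|-1}$.

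Starting from a fixed word, split each word into its two extensions until every piece has probability at most $t/2$. For small $t$, every piece then has probability above $pt/2$. The equation defining $\alpha$ says that splitting leaves $\sum_\omega4^{-|\omega|}p_\omega^{-\alpha}$ unchanged. The sum of the squared increments of $q$ over the pieces is therefore of exact order $t^\alpha$.

For the upper bound, start from the empty word. Each interval $[z,z+t]$ meets at most $2+2/p$ pieces, and each piece is met for a set of $z$ of length at most $2t$. The Cauchy–Schwarz inequality gives $\rho_n^2=O(t^{1+\alpha})$.

For the lower bound, start from a word whose closed rank interval lies inside the given window. For small $t$, each piece is contained in $[z,z+t]$ for a set of $z$ in the window of length at least $t/2$. The square of a sum of nonnegative increments is at least the sum of their squares. Hence $\rho_n^2\ge ct^{1+\alpha}$ for some $c>0$.

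Thus $\rho_n(u,v)\asymp n^{-(1+\alpha)/4}$ for every window, and Theorem 2 gives the claim. ∎
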